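\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\property}[1]{\medskip\noindent{\it #1.}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\NR}{\mathrm{NR}}
\newcommand{\SL}{\mathrm{SL}}

\title{Consistent Excisive Clustering Methods Are Reweighted Nonreciprocal or Inherently Sequential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study hierarchical clustering methods for asymmetric networks that are excisive, linear scale preserving, continuous, and consistent in Kleinberg's sense that tightening a cluster does not change the partition. We first show that these four properties imply the Axiom of Transformation, which earlier work postulates. The main result is a dichotomy for all methods with these properties. Either the method reweights each pair of nodes by a function of its two dissimilarities and then applies nonreciprocal clustering, or it can evaluate arbitrary monotone Boolean circuits. Methods of the first kind are computed on $n$ nodes by monotone circuits of depth $O(\log^2 n)$. Methods of the second kind are P-hard, even to approximate within some factor greater than one, and unconditionally require monotone depth $n^{\Omega(1)}$. No finite description of the method is assumed. Under preservation of arbitrary changes of scale, exactly three parallelizable methods remain: reciprocal, nonreciprocal, and unilateral clustering. Moreover, every admissible method with finitely many representers, other than reciprocal clustering, is inconsistent, and its consistent closure is P-hard.
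\end{abstract}

\section{Introduction}\label{sec_intro}

The axiomatic approach to clustering seeks a few desirable properties that leave only a few methods to choose from. For finite metric spaces it leads to single linkage \cite{JS,CM10,ZB}. For asymmetric networks, Carlsson, M\'emoli, Ribeiro, and Segarra \cite{asym} showed that the corresponding axioms leave infinitely many admissible methods, lying between reciprocal and nonreciprocal clustering. In \cite{excisive} they added two practical requirements, excisiveness and linear scale preservation, and, extending \cite{CM13}, described the resulting methods by collections of small networks called representers; see also \cite{robust,motivic}. This description allows a great deal of freedom and says little about computation. Accordingly, \cite{excisive} closes by asking for further practical properties that give a sharper characterization, and for an understanding of the computational cost of the methods.

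A natural candidate for a further property is Kleinberg's consistency \cite{kleinberg}. It has been studied extensively for symmetric data \cite{ZB,ABL}, and for hierarchies without heights it is compatible with his other axioms in uncountably many ways \cite{kuroda}. On the computational side, the methods in \cite{algorithms} are obtained from a few matrix powers in the $(\min,\max)$ dioid and therefore parallelize well. By contrast, graph-based average linkage is P-complete \cite{dhulipala}; see also \cite{bateni}. These hardness results concern individual algorithms.

In this paper we address the two questions of \cite{excisive} together, by determining which consistent methods can be parallelized. After the preliminaries in Section~\ref{sec_prelim}, Section~\ref{sec_consistency} introduces consistency and a qualitative form of stability. We prove there that the practical properties imply the Axiom of Transformation (Theorem~\ref{thm_transformation}). Section~\ref{sec_dichotomy} contains the main result (Theorem~\ref{thm_main}): a method with these properties is either nonreciprocal clustering preceded by a pairwise reweighting, or it is inherently sequential. For parallelizable methods, the choice of a collection of representers thus reduces to the choice of one homogeneous function of two variables. Section~\ref{sec_consequences} derives the consequences for scale preserving methods and for methods with finitely many representers.

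The closest precedent we know for a dichotomy of this kind is algebraic. Larose and Tesson \cite{LT} tie P-hardness of finite constraint satisfaction problems to semilattice behavior. Gyenizse, Mar\'oti, and Z\'adori \cite{GMZ} prove that a variety omits such behavior exactly when strong and symmetric connectivity agree on its compatible reflexive digraphs. A clustering method need not come from any finite structure, and we do not use these results. Our reductions are built from minimal networks on which the given method departs from strong connectivity.

\section{Preliminaries}\label{sec_prelim}

We follow the notation of \cite{excisive}. A network $N=(X,A_X)$ is a finite set with a function $A_X:X\times X\to\mathbb{R}_+$ that vanishes exactly on the diagonal. We write $\theta*N=(X,\theta A_X)$. A hierarchical clustering method $\cH$ assigns to each network an ultrametric $u_X$ on $X$. The \emph{clusters at resolution $\delta$} are the classes of the equivalence relation $u_X(x,x')\le\delta$. For $B\subseteq X$, we denote by $u_B$ the output of $\cH$ on the subnetwork $(B,A_X|_{B\times B})$. A map $\phi:X\to Y$ between networks is \emph{dissimilarity reducing} if $A_Y(\phi(x),\phi(x'))\le A_X(x,x')$ for all $x,x'$. The following conditions come from \cite{asym,excisive}.

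\property{(A1) Axiom of Value} On a two-node network with dissimilarities $\alpha$ and $\beta$, the output is $\max(\alpha,\beta)$.

\property{(A2) Axiom of Transformation} Every dissimilarity reducing map satisfies $u_Y(\phi(x),\phi(x'))\le u_X(x,x')$.

\property{(P1) Excisiveness} If $B$ is a cluster at some resolution $\delta>0$, then $u_B=u_X|_{B\times B}$.

\property{(P2) Linear Scale Preservation} $\cH(\theta*N)=\theta*\cH(N)$ for all $\theta>0$.

\medskip
A method satisfying (A1) and (A2) is \emph{admissible}. The clusters of \emph{nonreciprocal} clustering $\cH^\NR$ at resolution $\delta$ are the strong components of the digraph $\{(x,x'):A_X(x,x')\le\delta\}$. On symmetric networks this is single linkage $\cH^\SL$. \emph{Reciprocal} clustering $\cH^\R$ and \emph{unilateral} clustering apply single linkage to the maximum and the minimum, respectively, of $A_X(x,x')$ and $A_X(x',x)$. We use two known facts. The method $\cH^\NR$ satisfies all four conditions above \cite[Props.~1 and 2]{excisive}, \cite{asym}. Every admissible method satisfies \cite{asym}
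\begin{equation}\label{eqn_extremal}
u_X^\NR\le u_X\le u_X^\R .
\end{equation}

A \emph{representer} $\omega=(X_\omega,A_\omega)$ is a network whose dissimilarities are defined only on the arcs of a weakly connected digraph. For a finite set $\Omega$ of representers, the clusters of $\cH^\Omega$ at resolution $\delta$ form the finest partition that does not split the image of any dissimilarity reducing map $\delta*\omega\to N$ with $\omega\in\Omega$. If $\cH^\Omega$ is admissible, it satisfies (P1) and (P2) \cite[Thm.~2]{excisive}.

\subsection{Parallel computation}\label{sec_parallel}

A \emph{monotone Boolean circuit} is an acyclic arrangement of variables and two-input AND and OR gates, which we call its \emph{elements}. Evaluating such a circuit is P-complete under logarithmic space reductions \cite{goldschlager}. Unless $\mathrm{P}=\mathrm{NC}$, a P-hard problem cannot be solved in polylogarithmic time with polynomially many processors.

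In a \emph{monotone real circuit}, each gate computes an arbitrary nondecreasing function of at most two real numbers. Minima, maxima, sums, and changes of scale are all allowed, and a $(\min,\max)$ product of $n\times n$ matrices has depth $O(\log n)$. The following lower bound was proved by Raz and McKenzie \cite{RM} for Boolean gates and extended to real gates in \cite{BEGJ}.

\begin{theorem}[\cite{RM,BEGJ}]\label{thm_depth}
There are $\epsilon>0$ and, for infinitely many $m$, Boolean functions of $m$ variables that have monotone Boolean circuits of size polynomial in $m$, but whose monotone real circuits all have depth $\Omega(m^\epsilon)$.
\end{theorem}

\section{Consistency}\label{sec_consistency}

Suppose that new measurements show two members of a cluster to be more similar than was thought. This supports the clustering already found, so it should not change it.

\property{(P3) Consistency} For every $\delta>0$, decreasing dissimilarities between nodes that share a cluster at resolution $\delta$ does not change the clusters at resolution $\delta$.

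\medskip
This is the inner half \cite{ABL} of Kleinberg's axiom, imposed at each resolution. We do not need to assume the outer half.

\begin{example}\label{ex_triangle}
The experiments in \cite{excisive} use the method $\cH^\omega$, where $\omega$ is a triangle with dissimilarities $1$ in one direction and $3$ in the other. Take nodes $x,m,x',y$ with dissimilarity $1$ along $x\leftrightarrow m\leftrightarrow x'$ and $x\to y\to x'$, and $3$ elsewhere. At resolution $1$ the clusters are $\{x,m,x'\}$ and $\{y\}$. Lowering the dissimilarity from $x'$ to $x$ to $1$ causes $y$ to be absorbed, although no datum involving $y$ has changed. Hence $\cH^\omega$ is not consistent.
\end{example}

Our last property is a qualitative form of stability. Unlike the Gromov--Hausdorff bound in \cite{excisive}, it keeps track of which node is which, and it requires no Lipschitz constant.

\property{(P4) Continuity} Let $(Y,A_Y)$ be a network and $\phi:X\to Y$ a surjection. If networks $(X,A_k)$ satisfy $A_k(x,x')\to A_Y(\phi(x),\phi(x'))$ for all $x,x'$, then their outputs satisfy $u_k(x,x')\to u_Y(\phi(x),\phi(x'))$.

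\medskip
For bijective $\phi$ this is ordinary continuity. In general, it also says that near duplicates of nodes have little effect.

Each of (P4) and (A2) makes a method independent of the names of the nodes. Together with (P2), either one therefore gives a constant $c>0$ such that the two-node network with both dissimilarities equal to $t$ has output $ct$. We keep this notation throughout.

\subsection{Deriving the Axiom of Transformation}

Axiom (A2) is the strongest assumption in \cite{asym,excisive}. For consistent methods it follows from the practical properties.

\begin{theorem}\label{thm_transformation}
A method satisfying (P1)--(P3) satisfies (P4) if and only if it satisfies (A2).
\end{theorem}
\begin{IEEEproof}
Assume (P4). We prove (A2) for identity maps, for surjections, and for inclusions of subnetworks. Every dissimilarity reducing map is a surjection followed by such an inclusion.

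\emph{Identity maps.} It suffices to vary a single dissimilarity $A_X(x,y)=t$. Let $u_t$ be the output, fix $\delta>0$, and let $\pi_t$ be the partition at resolution $\delta$. We must show that $\pi_t$ can only become coarser as $t$ decreases. Put $T=\{t>0:u_t(x,y)\le\delta\}$. By (P3), $T$ is downward closed and $\pi_t$ is constant on $T$. By (P4), its complement is empty, in which case we are done, or is an open interval $(t^*,\infty)$.

For $p\ne q$, let $E=\{t>t^*:u_t(p,q)\le\delta\}$. This set is closed in $(t^*,\infty)$ by (P4). It is also open. Indeed, for $s$ near $t\in E$ we have $u_s(p,q)<u_s(x,y)$. The cluster $B$ containing $p$ and $q$ at resolution $u_s(p,q)$ then omits $x$ or $y$, so its subnetwork does not involve $s$. By (P1), $u_s(p,q)=u_B(p,q)$. There are finitely many sets $B$, so the continuous function $s\mapsto u_s(p,q)$ takes finitely many values near $t$ and is constant there.

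Hence $E$ is empty or equal to $(t^*,\infty)$, and $\pi_t$ is constant on this interval. If $t^*>0$, then $t^*\in T$, and letting $t\downarrow t^*$ shows that $\pi_{t^*}$ is at least as coarse.

\emph{Surjections.} Let $\phi:X\to Y$ be surjective and dissimilarity reducing. Define $A_k(x,x')=A_Y(\phi(x),\phi(x'))$ if $\phi(x)\ne\phi(x')$, and $A_k(x,x')=\min(A_X(x,x'),1/k)$ otherwise. Then $A_k\le A_X$, so $u_k\le u_X$. Let $k\to\infty$ and apply (P4).

\emph{Inclusions.} Let $B\subsetneq Y$ with $|B|\ge2$. Choose $L>\max A_Y$ with $cL>\max u_B$. For $0<s\le1$, let $A_s$ equal $sA_Y$ on $B\times B$ and $L$ on all other pairs of distinct nodes. Let $u_s$ be its output and $h(s)=\max_{B\times B}u_s$. For $z\notin B$, collapsing $Y\setminus\{z\}$ to a point is a dissimilarity reducing surjection onto a two-node network, so $u_s(z,z')\ge cL$ for all $z'\ne z$. Thus, whenever $h(s)<cL$, the set $B$ is a cluster, and (P1) and (P2) give $u_s|_{B\times B}=su_B$.

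It follows that $h$ takes no value in $(\max u_B,cL)$. By (P4), $h$ is continuous and tends to $0$ as $s\to0$. Therefore $h(1)<cL$ and $u_1|_{B\times B}=u_B$. Since $A_Y\le A_1$, we obtain $u_Y|_{B\times B}\le u_B$.

Conversely, assume (A2), and take $\phi$ and $A_k$ as in (P4). Fix $\theta>1$. For large $k$, the map $\phi$ is dissimilarity reducing from $\theta*(X,A_k)$ to $(Y,A_Y)$, and each section of $\phi$ is dissimilarity reducing from $\theta*(Y,A_Y)$ to $(X,A_k)$. If $\phi(x)\ne\phi(x')$, some section passes through $x$ and $x'$, so $u_k(x,x')$ is within a factor $\theta$ of $u_Y(\phi(x),\phi(x'))$. If $\phi(x)=\phi(x')$, then $u_k(x,x')\le c\max(A_k(x,x'),A_k(x',x))\to0$.
\end{IEEEproof}

For symmetric data we obtain a characterization of single linkage that assumes neither functoriality, as \cite{CM10} does, nor a condition on spanning trees, as \cite{ZB} does.

\begin{corollary}
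A method defined on symmetric networks and satisfying (P1)--(P4) there is a constant multiple of single linkage.
\end{corollary}
\begin{IEEEproof}
The proof of (A2) above stays within symmetric networks if $A_X(x,y)$ and $A_X(y,x)$ are varied together. We conclude as in \cite{CM10}. Inclusions of pairs give $u_X\le cA_X$, hence $u_X\le cu_X^\SL$. If $u_X^\SL(x,x')=t>0$, some bipartition separates $x$ from $x'$ with all dissimilarities across it at least $t$. Collapsing both parts gives $u_X(x,x')\ge ct$.
\end{IEEEproof}

\subsection{Reweighted nonreciprocal methods}

A \emph{reweighting} is a function $\rho:(0,\infty)^2\to(0,\infty)$ that is nondecreasing in each argument and satisfies $\rho(\theta\alpha,\theta\beta)=\theta\rho(\alpha,\beta)$. These conditions make $\rho$ continuous. For $x\ne x'$ put
\begin{equation}
A_X^\rho(x,x'):=\rho\big(A_X(x,x'),A_X(x',x)\big),
\end{equation}
and define $\cH^\rho(X,A_X):=\cH^\NR(X,A_X^\rho)$.

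The reweightings $\alpha$, $\max(\alpha,\beta)$, and $\min(\alpha,\beta)$ give nonreciprocal, reciprocal, and unilateral clustering. The reweighting $\max(\alpha,\beta/3)$ gives the analogue of the method in Example~\ref{ex_triangle} in which cycles of every length are allowed.

\begin{proposition}\label{prop_easy}
Every $\cH^\rho$ satisfies (P1)--(P4). On $n$ nodes it is computed by a monotone real circuit of depth $O(\log^2n)$ and size $O(n^3\log n)$.
\end{proposition}
\begin{IEEEproof}
Reweighting commutes with restriction and scaling, and it preserves dissimilarity reducing maps. Hence $\cH^\rho$ inherits (P1), (P2), and (A2) from $\cH^\NR$. Decreasing dissimilarities within clusters only adds arcs within strong components, which gives (P3). Theorem~\ref{thm_transformation} gives (P4). To compute the output, square the matrix $A_X^\rho$ in the $(\min,\max)$ dioid $\lceil\log_2n\rceil$ times and take the entrywise maximum with the transpose, as in \cite{algorithms}.
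\end{IEEEproof}

\section{A dichotomy for consistent methods}\label{sec_dichotomy}

We say that $\cH$ \emph{simulates circuits} if there are a finite set $\Sigma\subset(0,\infty)$, a number $\gamma>1$, and a logarithmic space construction with the following properties. From a monotone Boolean circuit with $s$ elements, it produces a network on $O(s)$ nodes with two marked nodes $x,x'$. Each dissimilarity between distinct nodes lies in $\Sigma$ and is either constant or a nonincreasing function of one variable of the circuit. Finally, $u_X(x,x')\le1$ when the circuit outputs true, and $u_X(x,x')>\gamma$ when it outputs false.

\begin{theorem}\label{thm_main}
Let $\cH$ be excisive, linear scale preserving, consistent, and continuous. Exactly one of the following holds.
\begin{enumerate}
\item[(i)] $\cH=\cH^\rho$ for some reweighting $\rho$.
\item[(ii)] $\cH$ simulates circuits.
\end{enumerate}
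In case (ii), approximating $u_X(x,x')$ within some factor greater than one is P-hard, even for dissimilarities in a fixed finite set of rationals. Furthermore, there is $\epsilon>0$ such that, for infinitely many $n$, every monotone real circuit computing $\cH$ on $n$ nodes has depth $\Omega(n^\epsilon)$.
\end{theorem}

The theorem assumes neither (A1) nor (A2). By Theorem~\ref{thm_transformation}, it covers every consistent method among the admissible, excisive, and linear scale preserving methods of \cite{excisive}.

For the rest of this section we fix $\cH$ as in the theorem, so that (A2) holds. We examine what causes two clusters to merge. Unless $\cH$ simulates circuits, there is only one kind of evidence for a merger, which is needed in both directions (Section~\ref{sec_two}). That evidence is always carried by a single pair of nodes (Section~\ref{sec_single}), and it acts around cycles of every length (Section~\ref{sec_rings}). These three statements give case (i).

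\subsection{Patterns and assemblies}

Excisiveness and consistency enter the proof through the following strengthening of (A2).

\begin{lemma}\label{lem_transfer}
Let $C$ be a cluster of $(X,A_X)$ at resolution $\delta$, and let $\phi:C\to Y$ be a map into a network. Suppose that, for all $x,x'\in C$, either $A_Y(\phi(x),\phi(x'))\le A_X(x,x')$ or $\phi(x)$ and $\phi(x')$ share a cluster at resolution $\delta$. Then $\phi(C)$ lies in one cluster at resolution $\delta$.
\end{lemma}
\begin{IEEEproof}
By (P1), $u_C\le\delta$. Decrease the dissimilarities within the clusters of $Y$ until $\phi$ is dissimilarity reducing. By (P3) the clusters do not change, so (A2) gives the claim.
\end{IEEEproof}

From now on, clusters are taken at resolution $1$ unless stated otherwise. It is convenient to allow the dissimilarity $\infty$. For such an extended network $N$, let $N^L$ have dissimilarities $\min(A_X,L)$. By (A2), the partition of $N^L$ can only become finer as $L$ grows, so it is eventually constant. We define the clusters of $N$ to be these eventual clusters. Taking $L$ large shows that Lemma~\ref{lem_transfer} holds for extended networks at resolution $1$. Put $\eta=1/c$. Two nodes with dissimilarity $\eta$ in both directions always share a cluster.

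The \emph{label} of an ordered pair $(x,x')$ is $(A_X(x,x'),A_X(x',x))\in(0,\infty]^2$. Labels are ordered coordinatewise, and $(\infty,\infty)$ is called \emph{blank}. A \emph{pattern} $P$ consists of two nonempty finite sets, its left and right sides, and a label for each pair (left node, right node). A single label is a pattern with two nodes. We use the following notation.
\begin{itemize}
\item $P^T$ is obtained by exchanging the sides, and hence the coordinates of each label.
\item $P+Q$ is the disjoint union, side by side, with blank labels between $P$ and $Q$.
\item $P\preceq Q$ means that there are maps from the left and right sides of $P$ to the respective sides of $Q$ that do not increase labels.
\item $N[V,W]$ is the pattern formed in a network $N$ by disjoint node sets $V$ and $W$.
\end{itemize}
Note that $P\preceq P+Q$, and that $P\preceq J$ and $Q\preceq J$ imply $P+Q\preceq J$.

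We regard a pattern as an extended network with dissimilarity $\eta$ within each side. It is \emph{active} if this network is a single cluster. Otherwise it is \emph{inert}, and its clusters are its two sides. Transposition preserves activity, and the blank label is inert. Lemma~\ref{lem_transfer}, applied to the maps that define $\preceq$, gives a merging rule and a cutting rule.

\property{(M)} If $V$ and $W$ each lie in a cluster of $N$, and $P\preceq N[V,W]$ for an active $P$, then $V\cup W$ lies in a cluster. In particular, if $P\preceq Q$ and $P$ is active, then $Q$ is active.

\property{(C)} A cluster of $N$ cannot be split into nonempty sets $V,W$ such that $N[V,W]\preceq J$ for an inert $J$.

\medskip
Our reductions produce extended networks that we call \emph{assemblies}. The nodes of an assembly are divided into \emph{blocks}, with dissimilarity $\eta$ within each block, so every cluster is a union of blocks. Blocks are joined by \emph{links}. A link is a copy of a pattern, on nodes used by no other link, in which no block contains nodes of both sides. All other pairs in different blocks are blank. An \emph{arc $v\to w$ of type $P$} is a link whose left side lies in block $v$ and whose right side lies in block $w$. If $V$ and $W$ are unions of blocks, the relation $N[V,W]\preceq J$ can be checked one link at a time, because different links share no nodes.

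Each assembly has a block $S$ and one block for every element of the given circuit. The block of a variable is joined to $S$ by a single label, equal to $(\eta,\eta)$ if the variable is true and blank otherwise. Nothing else depends on the input. The marked nodes lie in $S$ and in the block of the output element. A block \emph{joins} if it lies in the cluster of $S$, so true variables join. Each construction adds a bounded number of nodes per element, by a fixed local rule.

To show that false elements do not join, we apply (C) or Lemma~\ref{lem_transfer} with targets from a finite list of extended networks that does not depend on the circuit. Choose $L>\eta$ and then $\gamma>1$ so that, for each target $M$, the clusters of $M^L$ at resolution $\gamma$ are the clusters of $M$. Truncation at $L$ preserves inequalities between dissimilarities. Hence, for these targets, (C) and Lemma~\ref{lem_transfer} also apply to
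\begin{equation}\label{eqn_C}
C:=\text{the cluster of $S$ in $N^L$ at resolution $\gamma$.}
\end{equation}
To prove that $\cH$ simulates circuits by means of the networks $N^L$, it thus suffices to show that \emph{true elements join, and false elements lie outside $C$}.

\subsection{Two kinds of evidence}\label{sec_two}

The first obstruction is a pair of inert patterns that complete each other regardless of direction. The resulting merging rule is that of jigsaw percolation \cite{jigsaw}. We remove false elements one at a time, as in the P-completeness proof for cores of graphs \cite{AM}.

\begin{proposition}\label{prop_two}
If there are inert patterns $P,Q$ such that $P+Q$ and $P+Q^T$ are both active, then $\cH$ simulates circuits.
\end{proposition}
\begin{IEEEproof}
Call arcs of type $P$ red and arcs of type $Q$ blue. Build the following assembly.
\begin{itemize}
\item For every element $v$, add a red arc $S\to v$, a new block $r_v$, a blue arc $S\to r_v$, and a red arc $r_v\to v$.
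\item For an OR gate $g$ with inputs $a,b$, add blue arcs $g\to r_a$ and $g\to r_b$.
\item For an AND gate $g$ with inputs $a,b$, add new blocks $w,w'$, red arcs $w\to b$ and $w\to w'$, and blue arcs $w\to r_a$, $w'\to S$, and $w'\to g$.
\end{itemize}
By (M), a block joins as soon as it has a red arc and a blue arc, in any directions, to blocks that join. Thus $r_v$ joins if $v$ does, and an OR gate joins if one of its inputs does. If both inputs of an AND gate join, then $w$, $w'$, and $g$ join in turn. Hence true elements join.

For false elements we use (C) with targets $P$ and $Q$. It shows that a union $W$ of blocks other than $S$ misses $C$ if the links between $W$ and $C\setminus W$ are arcs of one color that all enter $W$ or all leave $W$. In particular, if $v$ is outside $C$, then so is $r_v$, since its remaining arcs are blue and entering.

Proceed by induction along the circuit. A false variable has only red entering arcs. The same holds for the arcs between a false OR gate and $C$, since $r_a$ and $r_b$ are outside $C$. Now let $g$ be a false AND gate. If $a$ is false, then $r_a$ is outside $C$. The remaining arcs of $w$ are red and leaving, so $w$ is outside $C$. The remaining arcs of $w'$ are then blue and leaving, so $w'$ is outside $C$. If instead $b$ is false, the remaining arcs between $w\cup w'$ and other blocks are blue and leaving, so again $w'$ is outside $C$. In both cases only red entering arcs remain at $g$, so $g$ is outside $C$.
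\end{IEEEproof}

When this obstruction is absent, the inert patterns have a simple structure. For a class $\cI$ of patterns, write $\cI^T=\{P^T:P\in\cI\}$.

\begin{lemma}\label{lem_ideal}
Suppose that no pair $P,Q$ as in Proposition~\ref{prop_two} exists. Then there is an inert pattern $F$ such that
\begin{equation}
\cI:=\{P: P+F\text{ is inert}\}
\end{equation}
is closed under sums, and the inert patterns are exactly those in $\cI\cup\cI^T$. Moreover, either $F+F^T$ is active (the \emph{oriented case}), or $F$ is blank and $\cI=\cI^T$ (the \emph{symmetric case}).
\end{lemma}
\begin{IEEEproof}
By hypothesis, for inert $P$ and $Q$ at least one of $P+Q$ and $P+Q^T$ is inert.

Suppose that some inert $F$ makes $F+F^T$ active. Taking $Q=F$ shows that every inert pattern lies in $\cI\cup\cI^T$, and the converse is clear. Let $P,Q\in\cI$. Then $P+F$ and $Q+F$ are inert, while $(P+F)+(Q+F)^T$ is active because it contains $F+F^T$. Hence $(P+F)+(Q+F)$ is inert, and $P+Q\in\cI$.

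Otherwise, let $F$ be blank, so that $\cI$ consists of all inert patterns. Let $P,Q\in\cI$. Since $P+P^T$ is inert, so is one of $P+P^T+Q$ and $P+P^T+Q^T$. The first contains $P+Q$ and the second contains $(P+Q)^T$. Hence $P+Q\in\cI$.
\end{IEEEproof}

In the next two subsections we assume the hypothesis of Lemma~\ref{lem_ideal} and fix $F$ and $\cI$. Both $\cI$ and $\cI^T$ are downward closed under $\preceq$. Define the set of labels
\begin{equation}\label{eqn_U}
U:=\{\lambda:\lambda\notin\cI^T\}=\{\lambda:\lambda+F^T\text{ is active}\}.
\end{equation}
It contains $(\eta,\eta)$, and decreasing a label in $U$ gives a label in $U$.

\subsection{Evidence carried by several pairs}\label{sec_single}

\begin{proposition}\label{prop_single}
If some active pattern has no label in $U$, then $\cH$ simulates circuits.
\end{proposition}
\begin{IEEEproof}
Such a pattern lies outside $\cI^T$, although all its labels lie in $\cI^T$. Among patterns with these two properties, choose $P$ with the fewest nodes. It is not a single label, so one side has at least two nodes. We may assume that this is the left side. Otherwise we replace $P$ by $P^T$ and $F$ by $F^T$, which exchanges $\cI$ and $\cI^T$.

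Split the left side into nonempty sets $X_1$ and $X_2$, and let $P_i$ be the pattern formed by $X_i$ and the whole right side. By minimality, $P_1,P_2\in\cI^T$. Put
\begin{equation}
J:=\begin{cases}
P_1+P_2+F^T&\text{in the oriented case},\\
P_1+P_2+P_1^T&\text{in the symmetric case}.
\end{cases}
\end{equation}
By Lemma~\ref{lem_ideal}, $J$ is inert. In the oriented case, $P+J$ and $F+J$ are active, since they contain $P+F^T$ and $F+F^T$. In the symmetric case $P$ itself is active. Build the following assembly.
\begin{itemize}
\item For every element $v$, add an arc $S\to v$ of type $J$.
\item For an AND gate $g$ with inputs $a,b$, add a copy of $P$ with $X_1$ in $a$, with $X_2$ in $b$, and with right side in $g$.
\item For an OR gate $g$ and each of its inputs $a$, add one link. In the oriented case it is an arc $a\to g$ of type $F$. In the symmetric case it is a copy of $P$ with $X_1$ in $a$, with $X_2$ in $S$, and with right side in $g$.
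\end{itemize}
By (M) and induction, true elements join.

Let $V$ be the union of $S$ and the true blocks, and let $W$ be the union of the false blocks. Apart from blank labels, the links contribute to $N[V,W]$ as follows. An arc of type $J$ contributes $J$ or nothing. The link of a true AND gate contributes nothing, and that of a false AND gate contributes $P_1$, $P_2$, or nothing. A link of a false OR gate contributes $P_2$ or nothing. A link of a true OR gate contributes only if its input is false. It then contributes $F^T$ in the oriented case and $P_1^T$ in the symmetric case.

Every contribution is $\preceq J$. If $C$ met $W$, we would have $N[C\cap V,C\cap W]\preceq J$, contradicting (C) with target $J$.
\end{IEEEproof}

\subsection{Sensitivity to the length of cycles}\label{sec_rings}

Let $K\ge2$ and $\lambda_1,\dots,\lambda_K\in U$. The \emph{ring} with these labels has two-node blocks $B_0,\dots,B_{K-1}$, where $B_K:=B_0$, and an arc $B_{i-1}\to B_i$ of type $\lambda_i$ for each $i$. It \emph{closes} if it is a single cluster.

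\begin{proposition}\label{prop_rings}
If some ring does not close, then $\cH$ simulates circuits.
\end{proposition}
\begin{IEEEproof}
Let $M$ be a shortest ring that does not close, with labels $\lambda_1,\dots,\lambda_K$. A ring of length two is a pattern $\lambda+\mu^T$ with $\lambda\notin\cI^T$ and $\mu^T\notin\cI$. It lies in neither class, so it is active. Hence $K\ge3$. Minimality of $K$ and Lemma~\ref{lem_transfer} give the following rule, valid in every extended network and trivial for a single pair.

\property{(R)} Consider fewer than $K$ ordered pairs with labels in $U$, arranged cyclically so that the second node of each pair shares a cluster with the first node of the next. Then all their nodes share a cluster.

\medskip
If two distinct blocks of $M$ shared a cluster, applying (R) to the two stretches of $M$ between them would show that $M$ closes. Thus the clusters of $M$ are exactly its blocks. By (M), each $\lambda_i$ is then inert. Since $\lambda_i\notin\cI^T$, we have $\lambda_i\in\cI$, so $J:=\lambda_1+\dots+\lambda_K$ is inert.

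Build the following assembly, in which arcs of unspecified type have type $\lambda_1$.
\begin{itemize}
\item For every element $v$, add an arc $S\to v$.
\item For an OR gate $g$ with inputs $a,b$, add arcs $g\to a$ and $g\to b$.
\item For an AND gate $g$ with inputs $a,b$, add new blocks $y_i,z_i$ for $1\le i<K$, the two paths
\begin{align*}
&S\xrightarrow{\lambda_1}y_1\xrightarrow{\lambda_2}\cdots\xrightarrow{\lambda_{K-1}}y_{K-1}\xrightarrow{\lambda_K}a,\\
&S\xrightarrow{\lambda_1}z_1\xrightarrow{\lambda_2}\cdots\xrightarrow{\lambda_{K-1}}z_{K-1}\xrightarrow{\lambda_K}S,
\end{align*}
and the arcs $z_1\to b$, $z_{K-1}\to y_{K-1}$, and $g\to y_1$.
\end{itemize}
If an input $a$ of an OR gate $g$ joins, then (R) applied to $S\to g\to a$ shows that $g$ joins. If both inputs of an AND gate join, apply (R) successively to the five paths
\begin{gather*}
S\to z_1\to b,\qquad z_1\to\cdots\to z_{K-1}\to S,\\
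z_{K-1}\to y_{K-1}\to a,\qquad S\to y_1\to\cdots\to y_{K-1},\\
S\to g\to y_1 .
\end{gather*}
Each has $2$ or $K-1$ arcs, and its ends have already joined. So $g$ joins, and by induction all true elements join.

For false elements we use the targets $J$ and $M$. By (C), a union $W$ of blocks that contains neither $S$ nor a true variable misses $C$ if no arc goes from $W$ to $C\setminus W$. Proceed by induction along the circuit. No arc leaves a false variable, and the arcs leaving a false OR gate end outside $C$. So both lie outside $C$.

Let $g$ be a false AND gate. If $a$ is false, the only arc leaving $g\cup y_1\cup\dots\cup y_{K-1}$ ends outside $C$, so $g$ is outside $C$. Suppose that $b$ is false. Give the blocks $y_i$ and $z_i$ of this gate the index $i$, and give every other block the index $0$. The arc $z_1\to b$ is not contained in $C$. Every other link between blocks with different indices is, for some $i$, an arc of type $\lambda_i$ from index $i-1$ to index $i$ modulo $K$.

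Define $\phi:C\to M$ by sending the two nodes of each such arc contained in $C$ to the two nodes of the $i$th arc of $M$, and sending any other node of index $j$ into $B_j$. Nodes with equal indices go to the same cluster, and labels between nodes with different indices do not increase. By Lemma~\ref{lem_transfer}, $\phi(C)\subseteq B_0$. Hence $y_1$ is outside $C$. The only arc leaving $g$ ends at $y_1$, so $g$ is outside $C$.
\end{IEEEproof}

\subsection{Proof of the dichotomy}

\begin{IEEEproof}[Proof of Theorem~\ref{thm_main}]
Suppose that $\cH$ does not simulate circuits. By Proposition~\ref{prop_two}, Lemma~\ref{lem_ideal} applies and $U$ is defined. By Propositions~\ref{prop_single} and~\ref{prop_rings}, every pattern with no label in $U$ is inert and every ring closes.

For a network $N$, let $G(N)$ be the digraph of ordered pairs with labels in $U$. Since rings close, Lemma~\ref{lem_transfer} puts every directed cycle of $G(N)$ inside a cluster. Conversely, a cluster that is not strongly connected in $G(N)$ could be split into nonempty sets $V,W$ with no arc of $G(N)$ from $V$ to $W$. Then $N[V,W]$ would be inert, contradicting (C). Hence the clusters at resolution $1$ are the strong components of $G(N)$. By (P2), the clusters at resolution $\delta$ are the strong components for the labels in $\delta U$. Define
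\begin{equation}
\rho(\alpha,\beta):=\inf\{\delta>0:(\alpha,\beta)\in\delta U\}.
\end{equation}
This function is homogeneous and nondecreasing. It is finite because $(\eta,\eta)\in U$. It is positive because $(2\eta,2\eta)\notin U$, as the two-node network with this label has output $2$. For finite labels,
\begin{equation}
\{\rho<\delta\}\subseteq\delta U\subseteq\{\rho\le\delta\}.
\end{equation}
Let $u^\rho_X$ be the output of $\cH^\rho$. Then $u_X^\rho(x,x')<\delta$ implies $u_X(x,x')\le\delta$, which in turn implies $u_X^\rho(x,x')\le\delta$. Since $\delta$ is arbitrary, $\cH=\cH^\rho$.

Now suppose that $\cH$ simulates circuits. Replace each $t\in\Sigma$ by a rational in $[t/\sqrt\gamma,t]$. By (A2) and (P2), the output at the marked nodes is still at most $1$ for true circuits, and it exceeds $\sqrt\gamma$ for false ones. By \cite{goldschlager}, distinguishing these cases is P-hard.

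For the depth bound, apply the simulation to the circuits of Theorem~\ref{thm_depth}. This gives networks on $n\le m^{O(1)}$ nodes. Take a monotone real circuit of depth $d$ computing $\cH$ on $n$ nodes. Reversing the signs of all values keeps its gates nondecreasing and makes each of its inputs a nondecreasing function of at most one Boolean variable. Adding a threshold gate at the output, we compute the Boolean function in depth $d+2$. Hence $d=\Omega(n^\epsilon)$ for some $\epsilon>0$. By Proposition~\ref{prop_easy}, (i) and (ii) cannot both hold.
\end{IEEEproof}

It is instructive to compare Theorem~\ref{thm_main} with the factorization in \cite{excisive}. There, a method is single linkage preceded by a symmetrization, which may depend on arbitrarily large subnetworks. Here, the preliminary step looks at two nodes at a time. Any consistent method with the other three properties that cannot be written in this way is inherently sequential.

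Neither excisiveness nor consistency can be dropped. The method with output $\max(u_X^\NR,u_X^\R/2)$ satisfies (P2)--(P4) and has circuits of depth $O(\log^2n)$. It is not of the form $\cH^\rho$, because it is not excisive. To see this, take a directed four-cycle of unit dissimilarities, give one pair of opposite nodes the label $(2,2)$, and set all other dissimilarities to $3$. That pair is a cluster at resolution $1$, but in isolation it merges at resolution $2$. For consistency, Corollary~\ref{cor_finite} below supplies examples.

\section{Consequences}\label{sec_consequences}

\subsection{General scale preservation}

The conclusion of \cite{excisive} proposes strengthening (P2) to nonlinear changes of scale. Call $\cH$ \emph{scale preserving} if the output on $(X,\psi\circ A_X)$ is $\psi\circ u_X$ for every increasing bijection $\psi$ of $\mathbb{R}_+$.

\begin{corollary}\label{cor_three}
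Among excisive, consistent, continuous, scale preserving methods, exactly three do not simulate circuits: reciprocal, nonreciprocal, and unilateral clustering. Only the first two are admissible.
\end{corollary}
\begin{IEEEproof}
The three methods are scale preserving and of the form $\cH^\rho$, and unilateral clustering violates (A1). Conversely, let $\cH^\rho$ be scale preserving and let $\alpha<\beta$. The larger of $\rho(\alpha,\beta)$ and $\rho(\beta,\alpha)$ is the output on the two-node network with label $(\alpha,\beta)$. The smaller is the output on the triangle with this label on its three consecutive pairs.

Both outputs are fixed by every $\psi$ that fixes $\alpha$ and $\beta$, so each equals $\alpha$ or $\beta$. The choice is the same for all $\alpha<\beta$, since some $\psi$ maps any such pair to any other. If both outputs are $\beta$, then $\rho=\max$. If both are $\alpha$, then $\rho=\min$. Otherwise $\{\rho(\alpha,\beta),\rho(\beta,\alpha)\}=\{\alpha,\beta\}$ for all $\alpha<\beta$. By continuity $\rho$ is then a coordinate projection, and both projections give $\cH^\NR$.
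\end{IEEEproof}

\subsection{Finitely many representers}

The inconsistency in Example~\ref{ex_triangle} has a natural repair: tighten the clusters and apply the method again, until nothing changes. Formally, call an equivalence relation $\sim$ on $X$ \emph{$\delta$-closed} if it has the following property. Whenever $\omega\in\Omega$ and $\phi:X_\omega\to X$ satisfy
\begin{equation}\label{eqn_closed}
A_X(\phi(z),\phi(z'))\le\delta A_\omega(z,z')\quad\text{or}\quad\phi(z)\sim\phi(z')
\end{equation}
for every arc $(z,z')$ of $\omega$, the image of $\phi$ lies in one class. The least $\delta$-closed relation is reached from equality by fewer than $n$ mergers of such images. It grows with $\delta$ and depends on finitely many weak inequalities. It is equality for small $\delta$ by weak connectivity, and it contains the relation given by $\cH^\Omega$. Hence it defines a method $\widehat\cH^\Omega$, the \emph{consistent closure} of $\cH^\Omega$, whose output is at most $u_X^\Omega$.

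\begin{corollary}\label{cor_finite}
Let $\Omega$ be finite, and suppose that $\cH^\Omega$ is admissible and different from $\cH^\R$. Then $\cH^\Omega$ is not consistent. Its closure $\widehat\cH^\Omega$ satisfies (P1)--(P4) and simulates circuits. If the representers have rational dissimilarities, deciding whether two nodes share a cluster of $\widehat\cH^\Omega$ at resolution $1$ is P-complete.
\end{corollary}
\begin{IEEEproof}
The closure clearly satisfies (P2). It satisfies (A2) because the preimage of a $\delta$-closed relation under a dissimilarity reducing map is $\delta$-closed. Decreasing dissimilarities within classes keeps a relation $\delta$-closed, which together with (A2) gives (P3). Each merger that builds a cluster uses a map with image in that cluster, so it can be repeated in any subnetwork containing the cluster. Together with (A2), this gives (P1). Theorem~\ref{thm_transformation} gives (P4).

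We claim that neither $\cH^\Omega$ nor $\widehat\cH^\Omega$ equals any $\cH^\rho$. Given $\alpha,\beta$, take a cycle with at least three nodes and with more nodes than any representer. Give consecutive pairs the label $(\alpha,\beta)$, and set all other dissimilarities to $\max(\alpha,\beta)$. For $\delta<\max(\alpha,\beta)$, no proper subnetwork contains a directed cycle of dissimilarities at most $\delta$. By \eqref{eqn_extremal} applied to its image, every dissimilarity reducing map from $\delta*\omega$ into this network is constant. Thus both methods have singleton clusters at resolution $\delta$.

On the other hand, $\cH^\rho$ has a single cluster at resolution $\rho(\alpha,\beta)$. Equality with either method would therefore force $\rho\ge\max$. This gives $u_X^\R\le u_X^\rho\le u_X^\Omega\le u_X^\R$, contrary to $\cH^\Omega\ne\cH^\R$, and the claim follows.

By Theorem~\ref{thm_main}, the closure simulates circuits. It is computable in polynomial time for rational data, since there are polynomially many maps to test in \eqref{eqn_closed}. Finally, $\cH^\Omega$ is single linkage applied to minima, over polynomially many maps, of maxima of scaled dissimilarities \cite[Prop.~5]{excisive}. So it has monotone real circuits of depth $O(\log^2n)$. It thus falls under neither case of Theorem~\ref{thm_main}. Since it satisfies (P1), (P2), and (A2), Theorem~\ref{thm_transformation} shows that it cannot be consistent.
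\end{IEEEproof}

For the method of Example~\ref{ex_triangle}, the tradeoff is now explicit. The method itself is parallelizable but inconsistent. Its closure is consistent and still leaves long cycles unmerged, but it is P-complete. The method $\cH^\rho$ with $\rho=\max(\alpha,\beta/3)$ is consistent and parallelizable, but it treats cycles of all lengths alike.

\section{Conclusion}

We showed that excisiveness, linear scale preservation, consistency, and continuity imply the Axiom of Transformation, and that the methods with these properties fall into two classes. Those in the first apply nonreciprocal clustering after a pairwise reweighting and need logarithmically many dioid matrix products. Those in the second can evaluate every monotone Boolean circuit and are inherently sequential.

Two questions are left open. Theorem~\ref{thm_main} concerns parallel computation, and it does not determine which methods in the second class have nearly linear sequential algorithms. Also, (P4) makes methods insensitive to duplicated nodes and hence to density. Without that requirement, a sum of copies of an inert pattern can be active, so a classification would have to take multiplicities into account.

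\end{document}
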